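\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\br}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{Large Deviations of Quadratic Factor Models with Regularly-Varying Tails: Asymptotics, Efficient Estimation and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

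\begin{document}
\maketitle

\begin{abstract}
We study the \textit{Large Deviation Probability (LDP)} of an arbitrary quadratic, or delta-gamma, loss in $N$ independent, non-identically distributed factors with two-sided power-like densities. A large loss may require many simultaneous big jumps of closely matched sizes. We determine the tail index of every such loss, and construct an unbiased estimator whose relative error is bounded uniformly in the threshold and in all coefficients. Its cost grows with the dimension as $N^{O(k+1)}$, where $k$ is the order of the largest negative definite principal submatrix of the quadratic part. At large thresholds, $k$ can be replaced by the ratio of the tail index of the loss to that of the heaviest factor. Under the exponential time hypothesis, no algorithm has an exponent of smaller order. Under its gap version, no algorithm with polynomial dependence on the dimension is even logarithmically efficient. In contrast, the two-sided tail of any polynomial loss of fixed degree can be estimated at polynomial cost.
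\end{abstract}

\section{Introduction}

\textit{Large deviation probability (LDP)} estimation is a basic task in the measurement of financial risk. The loss of a portfolio is written as a function of risk factors $X=(X_1,\ldots,X_N)$, and one wants the chance that it exceeds a high level $x$, with a small relative error. For a portfolio of stocks the function is linear. Once options are held, the standard model is the \textit{delta-gamma} loss
\begin{equation}
\label{eq:model}
L(X)=b^\top X+X^\top AX,\qquad \mu(x):=\BP\left[L(X)>x\right],
\end{equation}
where $A$ is symmetric and in general indefinite. Since returns are heavy-tailed, it is natural to take the factors to be \textit{regularly varying} (RV).

The linear case is governed by the \textit{catastrophe principle}: the sum is large because one term is. \citet{abh} and \citet{ak} turned this principle into conditional Monte-Carlo estimators for iid sums, and \citet{ck} applied the method to non-identical summands. \citet{ps} treat independent, non-identical, real-valued RV factors. They bound the limiting relative variance by $N^{2\alpha}$, where $\alpha$ is the tail index, and ask for an extension to nonlinear losses. They also leave open how importance sampling densities should be chosen.

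For quadratic losses, \citet{ghs00,ghs02} give efficient estimators under Gaussian and multivariate $t$ factors. Their method diagonalizes $A$ by a rotation, which would destroy the independence of RV factors. Multilinear forms in heavy-tailed variables are studied in \citet{kw}, homogeneous maps of RV vectors in \citet{dm}, and linear maps that require several big jumps in \citet{dfk}. On the algorithmic side, \citet{cbrz} obtain bounded relative error for multiple-jump events of random walks, and \citet{deo} obtain logarithmic efficiency for asymptotically homogeneous losses in fixed dimension. To our knowledge, none of these results covers a general loss \eqref{eq:model}, or determines how the cost must depend on $N$. The difficulty is caused by the negative squares. They can make every single jump harmless, and can confine the dangerous combinations of jumps to a thin neighborhood of a subspace.

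This paper settles three questions about \eqref{eq:model}, for arbitrary $A$ and $b$. First, Theorem \ref{thm:index} gives the tail index of the loss. Second, Theorem \ref{thm:eff} gives an unbiased importance sampler whose relative error is bounded uniformly in $A$, $b$ and $x$. Its cost is polynomial in $N$ whenever the negative definite principal submatrices of $A$ have bounded order, and also, at large thresholds, whenever the loss has a bounded tail index. Both results rest on a non-asymptotic replacement for the catastrophe principle, Theorem \ref{thm:scen}. Third, Theorem \ref{thm:hard} shows, under standard complexity hypotheses, that the exponent of this polynomial has the best possible order, and that for general portfolios a fixed power of the cost of crude Monte-Carlo cannot be avoided. Unlike the negative result of \citet{bjz}, which concerns state-independent changes of measure, these bounds apply to all algorithms.

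Three ideas are borrowed. We complete squares with a threshold rule in the spirit of \citet{bp}, applied after rescaling the form by the sizes of the factors. We sample from a union of sets as in \citet{klm}. The lower bounds exploit the hardness of finding sparse solutions of linear equations \citep{nat,amaldi}.

The remainder is arranged as follows. Section \ref{sec:gauss} recalls the Gaussian case and the notions of efficiency. Section \ref{sec:rv} contains the asymptotics, the algorithm and the lower bounds. Section \ref{sec:market} applies them to option portfolios. The proofs and the operation count are in the appendix.

\section{Gaussian Factor Model}
\label{sec:gauss}

We begin with the usual criteria.

\begin{definition}
An unbiased estimator $Z(x)$ of $\mu(x)$ has \textit{bounded relative error} if $\Var(Z(x))/\mu(x)^2$ stays bounded as $x\to\infty$. It is \textit{logarithmically efficient} if this ratio is $O(\mu(x)^{-\ve})$ for every $\ve>0$.
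\end{definition}

The number of replications needed for a given relative precision is proportional to this ratio, which is about $1/\mu(x)$ for crude Monte-Carlo.

If $X\sim\mathcal N(0,I_N)$, a rotation turns the loss into $\sum_i(\tilde b_iY_i+\lambda_iY_i^2)$, where the $\lambda_i$ are the eigenvalues of $A$ and the $Y_i$ are again independent standard Gaussians. Exponential twisting of this sum is the basis of the logarithmically efficient estimator of \citet{ghs00}. The same reduction gives relative approximations at a cost polynomial in $N$, whatever the matrix $A$ \citep{cds}.

For independent RV factors the eigenvalues do not even determine the order of $\mu(x)$. The losses $X_1^2-3X_2^2$ and $4X_1X_2-X_1^2-X_2^2$ differ by a rotation. With Student factors of index $\alpha$, the first needs one big jump and has tail index $\alpha/2$. The second needs two and has tail index $\alpha$. The relevant objects will be the principal submatrices of $A$.

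\section{Regularly-Varying Factors}
\label{sec:rv}

From now on $X_1,\ldots,X_N$ are independent, with positive densities $f_1,\ldots,f_N$ on $\BR$ and joint density $f$.

\begin{notation}
Put $\br{y}=\max\{1,|y|\}$ and $\tau_i(s)=\BP[\br{X_i}\ge s]$ for $s\ge1$, so that $\tau_i(1)=1$. The principal submatrix of $A$ on a set $S$ is $A_S$. We write $g\asymp h$ if $g/h$ is bounded away from $0$ and $\infty$.
\end{notation}

The following condition is assumed throughout.

\begin{condition}
\label{cond}
There are constants $0<\gamma_1\le\gamma_2$ and $C_0\ge1$ such that, for all $i$ and all real $y,z$ with $\br y\le\br z$,
\[
C_0^{-1}\left(\frac{\br y}{\br z}\right)^{1+\gamma_2}\le\frac{f_i(z)}{f_i(y)}\le C_0\left(\frac{\br y}{\br z}\right)^{1+\gamma_1}.
\]
\end{condition}

\begin{example}
Student factors whose degrees of freedom lie in a compact subset of $(0,\infty)$ satisfy the condition. By Potter's bounds \citep[Theorem 1.5.6]{bgt}, so does any finite family of positive continuous densities that are RV at $+\infty$ with indices $-1-\alpha_i<-1$ and satisfy $f_i(-y)\asymp f_i(y)$. Locations and scales are unrestricted, since they can be absorbed into $A$, $b$ and $x$.
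\end{example}

Unless stated otherwise, $C$ denotes a constant that depends only on $\gamma_1,\gamma_2,C_0$ and may change from line to line. With the same convention we write
\[
\Gamma_m=\left(2^{m+1}N\right)^{C(m+1)} .
\]

Our first result identifies the tail index of the loss.

\begin{theorem}
\label{thm:index}
Suppose that $\tau_i$ is RV with index $-\alpha_i$, and put $\alpha(S)=\sum_{i\in S}\alpha_i$. Let $\rho=\min\{\rho_1,\rho_2\}$, where $\min\emptyset=\infty$ and
\begin{align*}
\rho_1&=\min\left\{\tfrac12\alpha(\supp v):\ v^\top Av>0\right\},\\
\rho_2&=\min\left\{\alpha(\supp v)+\tfrac12(|\supp v|-1):\ v^\top Av=0,\ (Av,b^\top v)\ne0\right\}.
\end{align*}
If $\rho=\infty$, then $L$ is bounded above. Otherwise $\mu(x)=x^{-\rho+o(1)}$ as $x\to\infty$. If moreover $\tau_i(s)\asymp s^{-\alpha_i}$, then for large $x$ the probability $\mu(x)$ lies between constant multiples of $x^{-\rho}$ and $x^{-\rho}\log x$.
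\end{theorem}

The two minima describe two mechanisms. In the first, the factors in the support of $v$ all jump to size $\sqrt x$. In the second they jump to size $x$, and must in addition land within distance $O(\sqrt x)$ of the line through $v$. For a linear loss we recover $\rho=\min\{\alpha_i:b_i\ne0\}$. For $L=X_1-(X_1-X_2)^2$ we get $\rho=\alpha_1+\alpha_2+\frac12$.

\begin{remark}
An assumption on the tails alone would not suffice. Let $X_1,X_2$ be iid with masses proportional to $n^{-1-3\alpha}$ at the points $\pm n^3$. Their tails are RV with index $-\alpha$, but $\BP[X_1=X_2>x]\asymp x^{-2\alpha-1/3}$, so the last formula fails.
\end{remark}

\subsection{A Uniform Catastrophe Principle}

An algorithm needs a description of $\{L>x\}$ that is valid at every threshold and for all coefficients. The size of our description is controlled by the following number.

\begin{definition}
The \textit{hedge rank} $k(A)$ is the largest size of a set $S$ for which $A_S$ is negative definite. It is $0$ if $A$ has no negative diagonal entry.
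\end{definition}

Let $D$ be the least power of two with $\tau_i(D)\le1/(2N)$ for all $i$, and put $R=8(N+1)^2D$. To every $y\in\BR^N$ we adjoin the constant coordinate $y_0=R$, and write
\[
Q(y):=L(y)-x=\sum_{i,i'=0}^Nq_{ii'}y_iy_{i'},
\]
where $q_{00}=-x/R^2$, $q_{0i}=q_{i0}=b_i/(2R)$ and $q_{ii'}=A_{ii'}$ for $i,i'\ge1$. Below, $i\notin B$ means $i\in\{0,\ldots,N\}\setminus B$.

A \textit{chain} is a sequence $B=(i_1,\ldots,i_m)$ of distinct indices in $\{1,\ldots,N\}$, possibly empty, such that $A_B$ is negative definite. Let $B_t=(i_1,\ldots,i_t)$. Starting from $q^\emptyset=q$, define for $i,i'\notin B_t$
\[
a_t=-q^{B_{t-1}}_{i_ti_t},\qquad c_{ti}=q^{B_{t-1}}_{i_ti}/a_t,\qquad q^{B_t}_{ii'}=q^{B_{t-1}}_{ii'}+a_tc_{ti}c_{ti'}.
\]
Negative definiteness of $A_B$ is equivalent to $a_1,\ldots,a_m>0$. Completing the squares gives
\begin{equation}
\label{eq:squares}
Q(y)=Q^B(y)-\sum_{t=1}^ma_tu_t(y)^2,
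\end{equation}
where
\[
u_t(y)=y_{i_t}-\sum_{i\notin B_t}c_{ti}y_i,\qquad Q^B(y)=\sum_{i,i'\notin B}q^B_{ii'}y_iy_{i'}.
\]
Given scales $s_i\ge1$ for $i\notin B$, always with $s_0=1$, let
\[
M_B(s)=\max\left\{|q^B_{ii'}|s_is_{i'}:\ i,i'\notin B,\ (i,i')\ne(0,0)\right\},
\]
with $\max\emptyset=0$. Call an index $i\ge1$ outside $B$ \textit{eligible} for $(B,s)$ if $-q^B_{ii}s_i^2>M_B(s)/16$. Thus an eligible index carries a negative square that is not negligible at the scales $s$.

\begin{definition}
\label{def:scen}
A \textit{scenario} $\omega$ consists of a chain $B$, two indices $j\le l$ outside $B$, and scales $s_i\in\{1,2,4,\ldots\}$ for $i\in T:=\{j,l\}\setminus\{0\}$. With $s_i=1$ for the other $i\notin B$, and $M=M_B(s)$, we require:
\begin{enumerate}[label=(S\arabic*)]
\item either $(j,l)\ne(0,0)$ and $|q^B_{jl}|s_js_l=M>0$, or $(j,l)=(0,0)$ and $M=0$;
\item no index is eligible for $(B,s)$;
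\item $h:=R^2(q^B_{00}+M/4)>0$.
\end{enumerate}
For $t=|B|,\ldots,1$ in turn, put
\[
r_t=\sqrt{h/a_t},\qquad s_{i_t}=\max\left\{1,\ \tfrac1{16}\max_{i\notin B_t}|c_{ti}|s_i\right\}.
\]
The \textit{region} and the \textit{weight} of $\omega$ are
\begin{align*}
E_\omega&=\left\{y:\ \br{y_i}\ge s_i\ (1\le i\le N),\ \ |u_t(y)|<r_t\ (1\le t\le|B|)\right\},\\
w(\omega)&=\prod_{i=1}^N\tau_i(s_i)\prod_{t=1}^{|B|}\min\{1,r_t/s_{i_t}\}.
\end{align*}
\end{definition}

In a scenario, at most two factors, those in $T$, produce the loss. The factors in $B$ move so as to keep the negative squares small. No condition is imposed on the sizes of the other factors.

The following \textit{pivot rule} assigns a scenario $\omega(y)$ to a point with $L(y)>x$. Let $\sigma_0=1$, and for $i\ge1$ let $\sigma_i$ be the largest power of two not exceeding $\br{y_i}$. Start with $B=\emptyset$. As long as some index is eligible for $(B,\sigma)$, append the smallest one to $B$. When none is left, let $(j,l)$ be the lexicographically first pair attaining the maximum $M_B(\sigma)$, or $(0,0)$ if $M_B(\sigma)=0$, and put $s_i=\sigma_i$ for $i\in T$.

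\begin{theorem}
\label{thm:scen}
For all $N$, $A$, $b$ and all real $x$:
\begin{enumerate}[label=(\roman*)]
\item if $L(y)>x$, then $\omega(y)$ is a scenario and $y\in E_{\omega(y)}$;
\item every scenario satisfies $\BP[X\in E_\omega]\le C^{|B|}w(\omega)$;
\item for every $m\ge0$, the scenarios with $|B|\le m$ have total weight at most $\Gamma_m\,\mu(x)$.
\end{enumerate}
In particular, with $k=k(A)$,
\[
\Gamma_k^{-1}\sum_\omega w(\omega)\le\mu(x)\le C^k\sum_\omega w(\omega).
\]
\end{theorem}

No nondegeneracy of $A$ is assumed, and no condition number appears in these bounds.

\subsection{Importance Sampling Algorithm}

Each scenario comes with a sampling density $g_\omega$. First draw $Y_i$, independently for the indices $i\ge1$ outside $B$, from the law of $X_i$ given $\br{X_i}\ge s_i$. Then, for $t=|B|,\ldots,1$, draw $Y_{i_t}$ from the law of $X_{i_t}$ given $\br{X_{i_t}}\ge s_{i_t}$ if $r_t\ge s_{i_t}$, and uniformly from the interval $\{|u_t(Y)|<r_t\}$ otherwise.

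There may be infinitely many scenarios, so we truncate. The \textit{box} with scales $s_1,\ldots,s_N\ge1$ is the region $\{y:\br{y_i}\ge s_i\text{ for all }i\}$. Its weight is its probability $\prod_i\tau_i(s_i)$, and its sampling density is that of $X$ conditioned on the box. Scales that are not specified equal $1$. For integers $m\ge0$ and $J\ge1$, the list $\Omega(m,J)$ has three parts:
\begin{enumerate}[label=\arabic*.]
\item the scenarios with $|B|\le m$ and $s_j,s_l<2^J$;
\item for every chain $B$ of length $m+1$, the box with $s_{i_t}^2=\max\{1,-q^{B_{t-1}}_{00}/(4a_t)\}$ for $t\le m+1$;
\item for every $i\ge1$, the box with $s_i=2^J$.
\end{enumerate}
Let $W_1,W_2,W_3$ be the total weights of the three parts, and $W$ their sum.

A point $y$ with $L(y)>x$ receives a \textit{label} in this list. If $\br{y_i}\ge2^J$ for some $i\ge1$, the label is the box of the first such $i$. Otherwise we run the pivot rule. If it reaches a chain of length $m+1$, we stop, and the label is the box of that chain. If it ends earlier, the label is $\omega(y)$.

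Whether $\mu(x)>0$ can be decided by linear algebra, and we assume that this is the case. The algorithm is then as follows.
\begin{enumerate}[label=(\roman*)]
\item \textit{Setup.} For $m=0,1,2,\ldots$, take the least $J$ with $W_3\le W_1+W_2$, and stop if $W_2\le W_1$. The final value of $m$ is called the \textit{depth}.
\item Choose $\omega\in\Omega(m,J)$ with probability $w(\omega)/W$, and draw $Y$ from $g_\omega$.
\item Return
\[
Z(x)=\frac{W}{w(\omega)}\,\frac{f(Y)}{g_\omega(Y)}\,1_{[L(Y)>x,\ Y\text{ has label }\omega]}.
\]
\end{enumerate}
Only steps (ii) and (iii) are repeated. The algorithm does not need to know $k(A)$ or $\rho$.

\subsection{Concentration and Efficiency Analysis}

Let $\bar Z_n(x)$ be the average of $n$ independent replications. We count operations on real numbers; the model is specified in Appendix \ref{app:cost}. The next theorem is the main positive result.

\begin{theorem}
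\label{thm:eff}
For all $N$, $A$, $b$ and $x$ with $\mu(x)>0$, the setup stops at a depth $m\le k(A)$, and
\[
\BE Z(x)=\mu(x),\qquad 0\le Z(x)\le\Gamma_m\,\mu(x).
\]
Consequently $\Var(Z(x))\le\Gamma_m\,\mu(x)^2$, and for $0<\kappa<1$,
\begin{equation}
\label{eq:conc}
\BP\left[|\bar Z_n(x)-\mu(x)|>\kappa\mu(x)\right]\le2\exp\left\{-\frac{n\kappa^2}{3\Gamma_m}\right\}.
\end{equation}
The setup takes at most $\Gamma_m\log^3(2/\mu(x))$ operations, and each replication takes $O((m+1)N^2)$. If the $\tau_i$ are RV and $\rho<\infty$, as in Theorem \ref{thm:index}, then also
\begin{equation}
\label{eq:depth}
m\le\frac{2\rho}{\min_i\alpha_i}\qquad\text{for all sufficiently large }x.
\end{equation}
\end{theorem}

Since $k(A)\le N$, every quadratic loss admits an estimator with bounded relative error. For rational data of total bit length $\ell$, the quantity $\log(1/\mu(x))$ is polynomial in $\ell$ (Appendix \ref{app:cost}). So for bounded hedge rank the total cost is polynomial in $\ell$ and $1/\kappa$. The threshold beyond which \eqref{eq:depth} holds depends on the model.

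\begin{remark}
The proof gives $Z(x)\le C^mW$ for an explicit $C$. Accepting $Y$ with probability $Z(x)/(C^mW)$ yields an exact draw from the law of $X$ given $L(X)>x$, after at most $\Gamma_m$ trials on average.
\end{remark}

If large gains are counted together with large losses, no pivoting is needed and the degree can be arbitrary.

\begin{theorem}
\label{thm:two}
Let $\phi$ be a nonzero polynomial of degree at most $d$ with $\phi(0)=0$, let $x>0$, and put $p=\BP[|\phi(X)|>x]$. There is an unbiased estimator of $p$ with values in $[0,(2N)^{C(d)}p]$. Its setup takes $(2N)^{C(d)}\log^{d+1}(2/p)$ operations and each replication takes $(2N)^{C(d)}$, where $C(d)$ depends only on $d$ and the constants in Condition \ref{cond}.
\end{theorem}

\subsection{Limits of Efficient Estimation}

We use two standard hypotheses, both for randomized algorithms. The \textit{exponential time hypothesis} (ETH) states that, for some $c_0>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{c_0n})$ \citep{ipz}.

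In the \textit{gap problem} with constants $\ve,\Delta>0$, each variable occurs in at most $\Delta$ clauses, and one must distinguish satisfiable formulas from those in which every assignment violates at least $\ve n$ clauses. For suitable constants this problem is NP-hard \citep{almss,py}. The hypothesis \textit{Gap-ETH} states that, for some $c_0,\ve,\Delta>0$, it cannot be solved in time $O(2^{c_0n})$ \citep{dinur,mr}.

An instance of our problem is a rational triple $(A,b,x)$ of bit length $\ell$. We say that a randomized algorithm \textit{estimates the LDP} if its output lies in $[\mu(x)/2,2\mu(x)]$ with probability at least $2/3$.

\begin{theorem}
\label{thm:hard}
Let the factors be iid with any fixed density that satisfies Condition \ref{cond} and for which $\tau=\tau_i$ is RV with index $-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to approximate $\rho$ within any constant factor. No polynomial-time algorithm estimates the LDP, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
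\item Under ETH there is $c>0$ such that, for every large enough fixed $k$, no algorithm estimates the LDP in time $O(\ell^{ck})$ on the instances with $k(A)\le k$ and $2\rho/\alpha\le k+1$.
\item Under Gap-ETH there is $c>0$ such that no algorithm estimates the LDP in time $\ell^{O(1)}\mu(x)^{-c}$, even if $L$ is concave.
\item For losses of degree four, no polynomial-time algorithm estimates the LDP unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if the tail of the loss has the order $\tau(\sqrt x)$ of a single big jump.
\end{enumerate}
\end{theorem}

By part (ii), the exponent in Theorem \ref{thm:eff} must grow linearly, whether it is measured by the hedge rank or by the tail index. The reduction works at every sufficiently large threshold. Part (iii) shows that logarithmic efficiency and polynomial dependence on the dimension cannot be had together, although they can for Gaussian factors. Part (iv) shows that the link \eqref{eq:depth} between few jumps and low cost does not extend to all degrees.

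\section{Option Portfolio Large Deviation Probability}
\label{sec:market}

Let $X$ collect the common factors and the idiosyncratic shocks of a linear factor model for asset returns. The return of any stock or index $u$ is then a linear form $\beta_u^\top X$. A book with delta $\delta_u$ and gamma $G_u$ in the underlying $u$ has the delta-gamma loss
\[
L(X)=-\sum_u\left(\delta_u\,\beta_u^\top X+\tfrac12G_u(\beta_u^\top X)^2\right).
\]

\begin{proposition}
\label{prop:book}
The hedge rank of this loss is at most the dimension of the span of $\{\beta_u:G_u>0\}$.
\end{proposition}

Thus a book that is short gamma in any number of stocks, and is hedged with options on a bounded number of indices, can be handled at polynomial cost at every threshold.

The hedge rank can be far smaller than this bound. Consider the opposite position, short an index option and long options on its independent components:
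\[
L(X)=\Big(\sum_iX_i\Big)^2-\lambda\sum_iX_i^2,\qquad 0<\lambda<N,\quad\lambda\notin\mathbb Z.
\]
Here $A$ has $N-1$ negative eigenvalues. But $A_S$ is negative definite when $|S|<\lambda$ and has a positive eigenvalue otherwise, so $k(A)=\lfloor\lambda\rfloor$. By Theorem \ref{thm:index}, the tail index is half the sum of the $\lceil\lambda\rceil$ smallest $\alpha_i$. In a linear portfolio only the heaviest tails determine the index. In a hedged portfolio the lighter ones enter as well.

\section{Conclusion}

For quadratic losses in independent heavy-tailed factors, we have found the tail index, an estimator with uniformly bounded relative error, and, under ETH, the order of the best possible exponent in its cost. All three are governed by the principal submatrices of the quadratic part. We have not optimized the constants in $\Gamma_m$, which are large, and we make no claim about numerical performance. It remains open whether a bounded tail index implies polynomial cost for cubic losses, the one degree between Theorem \ref{thm:eff} and Theorem \ref{thm:hard}(iv).

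\appendix

\section{Proofs}

Integrating Condition \ref{cond} over $\{\br z\ge s\}$ gives $C^{-1}sf_i(s)\le\tau_i(s)\le Csf_i(s)$ for $s\ge1$. Hence there is a constant $C_1\ge1$, depending only on $\gamma_1,\gamma_2,C_0$, such that for all $s,\lambda\ge1$,
\begin{gather}
C_1^{-1}\lambda^{-\gamma_2}\tau_i(s)\le\tau_i(\lambda s)\le C_1\lambda^{-\gamma_1}\tau_i(s),\label{eq:tau}\\
f_i(y)\le C_1\tau_i(s)/s\quad\text{if }\br y\ge s,\label{eq:fup}\\
f_i(y)\ge C_1^{-1}\lambda^{-1-\gamma_2}\tau_i(s)/s\quad\text{if }|y|\le\lambda s.\label{eq:flow}
\end{gather}
In particular $D\le R\le(2N)^C$. Also $\BP[\max_i|X_i|\le D]\ge1/2$. We prove Theorem \ref{thm:scen} first, since Theorems \ref{thm:index} and \ref{thm:eff} depend on it.

\subsection{Proof of Theorem \ref{thm:scen}}

\begin{proof}[Part (i)]
An eligible index has $q^B_{ii}<0$, so the pivot rule produces a chain. We have $|y_i|<2\sigma_i$ for $i\ge1$, and $y_0=R\sigma_0$. For any chain $B$, each nonconstant term of $Q^B(y)$ is therefore at most $2RM_B(\sigma)$ in absolute value. There are fewer than $(N+1)^2$ such terms, and $2(N+1)^2R\le R^2/4$. Thus
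\begin{equation}
\label{eq:key}
Q^B(y)\le R^2\left(q^B_{00}+M_B(\sigma)/4\right).
\end{equation}

Now let $B$ be the final chain. Outside $B$ we have $s\le\sigma$, with equality at $j$ and $l$. So $M_B(s)=M_B(\sigma)$, and (S1) and (S2) hold. Since $Q(y)>0$, equations \eqref{eq:squares} and \eqref{eq:key} give
\[
\sum_ta_tu_t(y)^2<Q^B(y)\le h.
\]
This proves (S3), and also $|u_t(y)|<r_t$.

Finally, $i_t$ was eligible for $(B_{t-1},\sigma)$. For every $i\notin B_t$ it follows that
\[
|c_{ti}|\sigma_i=\frac{|q^{B_{t-1}}_{i_ti}|\sigma_{i_t}\sigma_i}{a_t\sigma_{i_t}}\le\frac{M_{B_{t-1}}(\sigma)}{a_t\sigma_{i_t}}<16\sigma_{i_t}.
\]
Downward induction on $t$ gives $s_{i_t}\le\sigma_{i_t}\le\br{y_{i_t}}$. Hence $y\in E_{\omega(y)}$.
\end{proof}

\begin{proof}[Part (ii)]
The density $g_\omega$ is positive on $E_\omega$, where $f/g_\omega$ is a product of one factor per coordinate. A coordinate drawn from a conditional law contributes $\tau_i(s_i)$. A coordinate $i_t$ drawn uniformly contributes $2r_tf_{i_t}(y_{i_t})$, which is at most $2C_1\tau_{i_t}(s_{i_t})r_t/s_{i_t}$ by \eqref{eq:fup}. Therefore
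\begin{equation}
\label{eq:lr}
f/g_\omega\le(2C_1)^{|B|}w(\omega)\quad\text{on }E_\omega.
\end{equation}
Integrating against $g_\omega$ over $E_\omega$ proves the claim.
\end{proof}

\begin{proof}[Part (iii)]
Fix a scenario $\omega$ with $|B|\le m$. We construct a subset of $\{Q>0\}$ whose probability is at least $w(\omega)/\Gamma_m$. Let $U=\{1,\ldots,N\}\setminus(B\cup T)$. Let $P(y_T)$ be the sum of the terms $q^B_{ii'}y_iy_{i'}$ with $i,i'\in T\cup\{0\}$ and $(i,i')\ne(0,0)$. Define $\mathcal G_\omega$ by the conditions
\begin{enumerate}[label=(\alph*)]
\item $|y_i|\le D$ for $i\in U$;
\item $Rs_i\le|y_i|<2Rs_i$ for $i\in T$, and $P(y_T)\ge R^2M$;
\item $|u_t(y)|<\min\{r_t,s_{i_t}\}/\sqrt N$ for $t\le|B|$.
\end{enumerate}

\textit{The set lies in the event.} On $\mathcal G_\omega$, a term of $Q^B$ with an index in $U$ is at most $2RDM$ in absolute value. Together these terms contribute at most $2(N+1)^2RDM=R^2M/4$. So $Q^B(y)\ge R^2(q^B_{00}+3M/4)\ge h$. By (c) and (S3), $\sum_ta_tu_t^2<h$. Hence $Q>0$ on $\mathcal G_\omega$.

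\textit{Probability of} (b). We claim that for any moduli $|y_i|\in[Rs_i,2Rs_i)$, $i\in T$, some choice of signs gives $P\ge R^2M$. By (S2), each square term satisfies $q^B_{ii}y_i^2\ge-R^2M/4$. There are four cases.
\begin{itemize}
\item If $j=l=0$, then $P=M=0$.
\item If $j=l\ge1$, then (S1) and (S2) force $q^B_{jj}s_j^2=M$. Choose the sign that makes the linear term nonnegative.
\item If $j=0<l$, choose the sign for which $2q^B_{0l}Ry_l\ge2R^2M$.
\item If $1\le j<l$, choose the relative sign for which $2q^B_{jl}y_jy_l\ge2R^2M$. Then choose the common sign that makes the linear part of $P$ nonnegative.
\end{itemize}
This proves the claim. So (b) defines a subset of $\BR^T$ of volume at least $\prod_{i\in T}Rs_i$. By \eqref{eq:flow}, its probability is at least $(2N)^{-C}\prod_{i\in T}\tau_i(s_i)$. Condition (a) is independent of (b) and has probability at least $1/2$.

\textit{Probability of} (c). Reveal $y_{i_t}$ in the order $t=|B|,\ldots,1$, and put $\Lambda_t=\sum_{i\notin B_t}|y_i|/s_i\ge R$. Under (a) and (b), $\Lambda_{|B|}\le2R(N+1)$. Since $|c_{ti}|s_i\le16s_{i_t}$, every value of $y_{i_t}$ allowed by the $t$-th constraint satisfies $|y_{i_t}|\le(1+16\Lambda_t)s_{i_t}$. This gives $\Lambda_{t-1}\le18\Lambda_t$. Thus the $t$-th constraint describes an interval inside $[-\Lambda s_{i_t},\Lambda s_{i_t}]$, where $\Lambda=18^m\cdot2R(N+1)$. By \eqref{eq:flow}, its conditional probability is at least
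\[
\frac{2}{C_1\sqrt N\Lambda^{1+\gamma_2}}\,\tau_{i_t}(s_{i_t})\min\{1,r_t/s_{i_t}\}.
\]
Multiplying these estimates, we get $\BP[X\in\mathcal G_\omega]\ge w(\omega)/\Gamma_m$.

\textit{Summation.} For fixed $(B,j,l)$, the sets $\mathcal G_\omega$ with different scales are disjoint by (b). Their probabilities therefore add up to at most $\mu(x)$. There are at most $(N+1)^{m+2}$ triples $(B,j,l)$, and this factor is absorbed into $\Gamma_m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:index}}

\begin{proof}
In this proof the constants $c,C>0$ may depend on $A$, $b$ and the factor laws, but not on $x$. If $\rho=\infty$, then $A$ is negative semidefinite and $b$ is orthogonal to its kernel, so $L$ is bounded above. Assume $\rho<\infty$.

\textit{Lower bound.} Let $v^\top Av>0$ and $S=\supp v$, and scale $v$ so that $v^\top Av=2$. For large $x$, we have $L(y)>x$ whenever $y_S/\sqrt x$ lies in a small fixed ball around $v_S$ and the other coordinates lie in $[-1,1]$. By \eqref{eq:flow}, $\mu(x)\ge c\prod_{i\in S}\tau_i(\sqrt x)$.

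Next let $v$ be admissible for $\rho_2$, with support $S$. If $A_S$ has a positive eigenvalue, then $\rho_1\le\alpha(S)/2$ and $v$ does not attain $\rho$. Otherwise $A_S$ is negative semidefinite, so $(Av)_S=0$. In the identity
\[
L(z+\lambda v)=L(z)+\lambda\,(b^\top v+2z^\top Av),
\]
the coefficient of $\lambda$ then depends only on the coordinates of $z$ outside $S$, and it is not identically zero. After replacing $v$ by $-v$ if necessary, it is at least $c$ when those coordinates range over a suitable bounded open set. Let $z_S$ range over the ball of radius $\sqrt x$ in the hyperplane of $\BR^S$ orthogonal to $v_S$, so that $|L(z)|\le Cx$. Let $\lambda\in[C'x,2C'x]$ with $C'$ large. The points $z+\lambda v$ lie in $\{L>x\}$ and fill a volume of at least $cx^{1+(|S|-1)/2}$. By \eqref{eq:flow}, the density there is at least $c\prod_{i\in S}(\tau_i(x)/x)$. Hence
\[
\mu(x)\ge c\,x^{-(|S|-1)/2}\prod_{i\in S}\tau_i(x).
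\]
These two estimates give the stated lower bounds.

\textit{Upper bound.} Among the numbers $a_t$, $c_{ti}$ and $q^B_{ii'}$, only $q^B_{00}$ depends on $x$, and $q^B_{00}=-x/R^2+O(1)$. For large $x$, (S3) therefore forces $M\ge cx$ in every scenario, and $h\le CM$. Exchange $j$ and $l$ if necessary so that $s:=s_j\ge s':=s_l$. By (S1),
\[
ss'\ge cx,\qquad j\ne0,\qquad M\le Css',\qquad r_t\le C\sqrt{ss'}.
\]

Define $v^j\in\BR^N$ as follows. Its $j$-th coordinate is $1$, its other coordinates outside $B$ vanish, and $v^j_{i_t}=\sum_{i\notin B_t,\,i\ge1}c_{ti}v^j_i$. Translation by $v^j$ leaves every $u_t$ unchanged. Let $S_j=\supp v^j$. Define $v^l$ and $S_l$ in the same way if $l\ne0$, and put $S_0=\emptyset$. Comparing the quadratic parts in \eqref{eq:squares} gives
\[
(v^i)^\top Av^{i'}=q^B_{ii'}\qquad(i,i'\in T).
\]

If $v^j_{i_t}\ne0$, then $c_{ti}\ne0$ for some $i\in S_j\setminus B_t$. Downward induction on $t$ shows that $s_i\ge cs$ for $i\in S_j$. Likewise $s_i\ge cs'$ for $i\in S_l$. Since $S_j\setminus\{j\}\subseteq B$, we obtain for every $\ve>0$
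\begin{equation}
\label{eq:wbound}
w(\omega)\le C_\ve\,s^\ve\,(s'/s)^{\alpha(S_j)+(|S_j|-1)/2}\,(s')^{-\alpha(S_j\cup S_l)}.
\end{equation}
If $\tau_i(s)\asymp s^{-\alpha_i}$, we may take $\ve=0$.

We show that the last two factors are at most $C(s'/s)^\rho$ and $(s')^{-2\rho}$. If $q^B_{jj}>0$, then $\alpha(S_j)\ge2\rho_1$, and both bounds follow. Suppose $q^B_{jj}\le0$. Then $j\ne l$, by (S1) and (S2).

Consider the last factor. If $l=0$, then $s'=1$. If $l\ne0$, then by (S1) and (S2) one of the vectors $v=sv^j\pm s'v^l$ has $v^\top Av\ge2M-M/8>0$, so $\alpha(S_j\cup S_l)\ge2\rho_1$.

Consider the other factor. If $q^B_{jj}<0$, then (S2) gives $s^2\le CM\le Css'$, so $s'/s\ge c$, which suffices. If $q^B_{jj}=0$, note that $Q^B$ depends on $y_j$, because $q^B_{jl}\ne0$. So $L$ is not invariant under translations along $v^j$, that is, $(Av^j,b^\top v^j)\ne0$. Then $v^j$ is admissible for $\rho_2$, and the exponent of $s'/s$ is at least $\rho_2$.

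In all cases \eqref{eq:wbound} gives $w(\omega)\le C_\ve(ss')^{-\rho+\ve}$. At most $n+1$ pairs of scales have product $2^n$. For $\ve<\rho$, Theorem \ref{thm:scen} now yields
\[
\mu(x)\le C_\ve\sum_{n:\,2^n\ge cx}(n+1)2^{-n(\rho-\ve)}\le C_\ve\,x^{-\rho+\ve}\log x.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}

\begin{proof}
We first check that every $y$ with $Q(y)>0$ lies in the region of its label. For the first part of the list this is Theorem \ref{thm:scen}(i), and for the third it holds by definition. Suppose the pivot rule reaches a chain $B$ of length $m+1$. For $t\le m+1$ we have $0<Q(y)\le Q^{B_{t-1}}(y)$, so \eqref{eq:key} gives $M_{B_{t-1}}(\sigma)>-4q^{B_{t-1}}_{00}$. As $i_t$ was eligible, $a_t\sigma_{i_t}^2>-q^{B_{t-1}}_{00}/4$. Thus $y$ lies in the box of $B$.

On a box, $f/g_\omega=w(\omega)$. Together with \eqref{eq:lr}, this shows that for every choice of $(m,J)$,
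\[
\BE Z(x)=\sum_\omega\BP[L(X)>x,\ X\text{ has label }\omega]=\mu(x),\qquad 0\le Z(x)\le(2C_1)^mW.
\]
In particular,
\begin{equation}
\label{eq:cover}
\mu(x)\le(2C_1)^m(W_1+W_2+W_3).
\end{equation}

If $W_3>W_1+W_2$, then \eqref{eq:cover} and \eqref{eq:tau} give $\mu(x)\le(2C_1)^{m+1}N2^{-\gamma_1J}$. So for each $m$ the search for $J$ ends, with
\begin{equation}
\label{eq:J}
J\le C\left(m+\log(2N/\mu(x))\right).
\end{equation}
For $m=k(A)$ there is no chain of length $m+1$, so $W_2=0$. The setup therefore stops at a depth $m\le k(A)$.

When it stops, $W\le4W_1$. By Theorem \ref{thm:scen}(iii), $Z(x)\le\Gamma_m\mu(x)$, after the constant in $\Gamma_m$ is enlarged. The variance bound follows from $\BE Z^2\le\Gamma_m\mu(x)\BE Z$. Inequality \eqref{eq:conc} is the multiplicative Chernoff bound for the variables $Z(x)/(\Gamma_m\mu(x))$, which lie in $[0,1]$ and have mean $1/\Gamma_m$.

For \eqref{eq:depth}, fix the model, and put $\alpha_*=\min_i\alpha_i$ and $m_*=\lfloor2\rho/\alpha_*\rfloor$. Suppose that the setup reaches $m_*$ and does not stop there. Then $W\le4W_2$. As $x\to\infty$, each box in the second part of the list has $m_*+1$ scales of order $\sqrt x$. So \eqref{eq:cover} gives $\mu(x)\le x^{-(m_*+1)\alpha_*/2+o(1)}$. Since $(m_*+1)\alpha_*/2>\rho$, this contradicts Theorem \ref{thm:index} for large $x$.

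The operations are counted in Appendix \ref{app:cost}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Write $\phi(y)=\sum_{\nu\ne0}\phi_\nu y^\nu$. There are at most $n_0=(N+1)^d$ terms. Put $R_1=2n_0D$. Consider the pairs $(\nu,s)$ in which $s_i$ is a power of two for $i\in S:=\supp\nu$, $s_i=1$ otherwise, and
\begin{equation}
\label{eq:mono}
|\phi_\nu|(R_1s)^\nu=\max_{\nu'}|\phi_{\nu'}|(R_1s)^{\nu'}>x/n_0.
\end{equation}
To each pair attach the box with scales $s$. If $|\phi(y)|>x$, let $\nu$ be the first maximizer of $|\phi_\nu|(R_1\sigma)^\nu$, and put $s=\sigma$ on $S$. This pair satisfies \eqref{eq:mono}, and its box contains $y$. We take it as the label of $y$.

Fix a pair, and fix $|y_i|\le D$ for $i\notin S$. Regard $\phi$ as a polynomial in $y_S$. Its coefficient of $y^\nu$ is $\phi_\nu+\sum_{\nu'}\phi_{\nu+\nu'}y^{\nu'}$, where $\nu'\ne0$ is supported outside $S$. By \eqref{eq:mono}, each term of the sum is at most $|\phi_\nu|D/R_1$ in absolute value. So the coefficient has modulus at least $|\phi_\nu|/2$.

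There is $\ve_d\in(0,1)$ with the following property. If a polynomial of degree at most $d$ in $e\le d$ variables has a coefficient of modulus at least $1$, then it has modulus at least $\ve_d$ on a subset of $[1,2)^e$ of volume at least $\ve_d$. Indeed, by equivalence of norms, its supremum on the cube is comparable to its largest coefficient, and also controls its gradient.

Put $R_2=2n_0R_1/\ve_d$. On a fraction at least $\ve_d$ of $\prod_{i\in S}[R_2s_i,2R_2s_i)$ we then have
\[
|\phi(y)|\ge\tfrac12\ve_d|\phi_\nu|(R_2s)^\nu\ge n_0|\phi_\nu|(R_1s)^\nu>x.
\]
By \eqref{eq:flow}, the points so obtained have probability at least $(2N)^{-C(d)}\prod_i\tau_i(s_i)$. For fixed $\nu$ and different $s$ these sets are disjoint. Hence the boxes have total weight at most $(2N)^{C(d)}p$.

Now run the algorithm with these boxes, restricted to scales below $2^J$, as the first part of the list, and with the second part empty. As in the previous proof, $J\le C\log(2N/p)$, the estimator is unbiased, and $Z\le W\le2W_1\le(2N)^{C(d)}p$. The list has at most $n_0J^d+N$ entries, which gives the stated costs.
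\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

We first show how a quadratic loss detects sparse null vectors.

\begin{lemma}
\label{lem:sparse}
Let $V$ be an integer matrix with $N$ columns, each of Euclidean norm at most $H$, where $H\ge2$ is an integer. Suppose that $V$ has a null vector with $v_1\ne0$, and let $s$ be the least support size of such a vector. Put
\[
L(y)=y_1^2-4H^{2N}\|Vy\|^2,\qquad\theta=1/(2NH^{N+1}).
\]
Then $k(A)\le\operatorname{rank}V$ and $\rho=s\alpha/2$. If $\theta\sqrt x\ge D$, then $\mu(x)\le2^N\tau(\theta\sqrt x)^s$. If in addition $s$ is attained by a vector in $\{0,1\}^N$, then $\mu(x)\ge\frac12(\theta\tau(\sqrt x)/C)^s$.
\end{lemma}

\begin{proof}
The form is nonnegative on $\ker V$, which bounds $k(A)$.

Suppose $L(y)>x$. Then $|y_1|>\sqrt x$ and $\|Vy\|<|y_1|/(2H^N)$. Let $S=\{i:|y_i|\ge\theta|y_1|\}$. The coordinates outside $S$ contribute at most $NH\theta|y_1|=|y_1|/(2H^N)$ to $\|Vy\|$. So the first column is at distance less than $H^{-N}$ from the span of the other columns in $S$. If this distance were nonzero, its square would be a ratio of positive integer Gram determinants, with denominator at most $H^{2N}$ by Hadamard's inequality. Hence it is zero, and $|S|\ge s$. A union bound gives the upper estimate, and so $\rho\ge s\alpha/2$. The reverse inequality follows from the definition of $\rho_1$.

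For the lower estimate, let $v\in\{0,1\}^N$ attain $s$, and let $y=3\sqrt x\,v+z$ with $\|z\|_\infty\le\theta\sqrt x$. Then $y_1\ge2\sqrt x$ and $4H^{2N}\|Vz\|^2\le x$, so $L(y)>x$. By \eqref{eq:flow} and the choice of $D$, this cube has at least the stated probability.
\end{proof}

Next we encode a 3-CNF formula with $n$ clauses as a linear system. Split the clauses into $K$ groups of at most $\lceil n/K\rceil$ clauses each. Introduce an unknown $z_{g,a}$ for every group $g$ and every assignment $a$ to the variables of $g$ that satisfies all its clauses. Impose the equations
\begin{equation}
\label{eq:system}
\sum_az_{g,a}=1,\qquad\sum_{a:\,a(u)=1}z_{g,a}=\sum_{a:\,a(u)=1}z_{g',a},
\end{equation}
the first for every $g$, and the second whenever the variable $u$ occurs in two groups $g\ne g'$. Write the system as $V_0z=e$, and let $V=[-e,V_0]$. This matrix has $N\le1+K8^{\lceil n/K\rceil}$ columns.

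Every solution has a nonzero entry in each group. A solution with exactly $K$ nonzero entries is a $0/1$ vector that selects consistent assignments, and it exists if and only if the formula is satisfiable. If the system has no real solution, the formula is unsatisfiable and we answer at once. Otherwise Lemma \ref{lem:sparse} applies, with $s=K+1$ for a satisfiable formula and $s\ge K+2$ for an unsatisfiable one.

Put $p=\tau(\sqrt x)$. The lemma and \eqref{eq:tau} give, with $\Xi=(2/\theta)^{CN}$,
\[
\frac{\mu(x)}{p^{K+1}}\ge\Xi^{-1}\quad\text{if satisfiable},\qquad\frac{\mu(x)}{p^{K+1}}\le\Xi\,p\quad\text{if unsatisfiable}.
\]
For a large constant $C'$ and every $x\ge\Xi^{C'}$, we have $\theta\sqrt x\ge D$ and $p\le\Xi^{-2}4^{-N-2}$. Such an $x$ can be written with $O(N^2\log H)$ bits. Moreover $p=\BP[X_1^2>x]$ is itself an LDP of hedge rank $0$. Estimates of $\mu(x)$ and $p$ within a factor of $2$ determine $\mu(x)/p^{K+1}$ within a factor of $2^{N+1}$, and so decide satisfiability. The success probability is amplified by taking medians.

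\begin{proof}[Part (i)]
With $K=n$ the reduction takes polynomial time, which proves the second assertion. For the first, \citet{amaldi} show that the least number of nonzero entries in a solution of a feasible rational system $V_0z=e$ is NP-hard to approximate within any constant factor. Clear denominators and apply Lemma \ref{lem:sparse} to $[-e,V_0]$. That least number equals $2\rho/\alpha-1$.
\end{proof}

\begin{proof}[Part (ii)]
Take $K=k-1$, and replace $V$ by $\Pi V$, where $\Pi$ has $k$ rows and independent entries uniform on $\{1,\ldots,100kN^k\}$. Consider a set of at most $k$ linearly independent columns of $V$. A maximal minor of its image is a nonzero polynomial of degree at most $k$ in the entries of $\Pi$. By the Schwartz--Zippel lemma and a union bound, all these sets remain independent with probability at least $0.99$. In that case the first column lies in the span of $K$ others after the projection if and only if it did before. Null vectors of $V$ remain null vectors. So the reduction above works with $\Pi V$.

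If $\Pi V$ has no null vector with $v_1\ne0$, the formula is unsatisfiable. Otherwise $s\le k+1$, because $\Pi V$ has $k$ rows. By Lemma \ref{lem:sparse}, the instance satisfies $k(A)\le k$ and $2\rho/\alpha\le k+1$.

For fixed $k$ we can take $\log H=O(n)$. For large $n$, both $\ell$ and the time of the reduction are then at most $2^{c_1n/K}$, where $c_1$ is an absolute constant. An algorithm with running time $O(\ell^{ck})$ would decide satisfiability in time $O(2^{2cc_1n}+2^{c_1n/K})$. This contradicts ETH if $c<c_0/(2c_1)$ and $K>c_1/c_0$.
\end{proof}

\begin{proof}[Part (iii)]
Start from the gap problem, with $\ve$ rational, and take $K=n$, so that each group is one clause. Then $V_0$ has at most $7n$ columns and $O(n)$ rows, each with at most $14$ nonzero entries, all equal to $\pm1$. For a large integer $t$, to be fixed below, define a concave loss and a threshold by
\[
Q(y)=L(y)-x=\frac{\ve}{800}\,t^2n-\|V_0y-te\|^2 .
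\]
In this proof $C'$ denotes constants independent of $t$ and $n$.

Suppose that the formula is satisfiable, and let $v$ be a $0/1$ solution of \eqref{eq:system}. It has $n$ nonzero entries. There is $\eta>0$, depending only on $\ve$ and $\Delta$, such that $Q\ge\ve t^2n/1600\ge1$ on the cube $\|y-tv\|_\infty\le\eta t$. For large $t$, \eqref{eq:flow} gives
\[
\BP[Q(X)\ge1]\ge(\tau(t)/C')^n.
\]

Suppose instead that every assignment violates at least $\ve n$ clauses. Let $Q(y)>0$ and $z=y/t$. At most $\ve n/8$ equations fail at $z$ by more than $0.1$, and each involves at most two clauses. Call a clause \textit{good} if it is involved in none of them, and call an entry of $z$ \textit{large} if its modulus is at least $0.01$. There are at least $(1-\ve/4)n$ good clauses, and each has a large entry.

If a good clause $g$ has exactly one large entry $z_{g,a_g}$, then $|z_{g,a_g}-1|\le0.16$. Hence $\sum_{a:\,a(u)=1}z_{g,a}$ is within $0.22$ of $a_g(u)$ for each variable $u$ of $g$. For two such clauses that share $u$, we get $|a_g(u)-a_{g'}(u)|\le0.54$, so their assignments agree. All such clauses can therefore be satisfied at once, and there are at most $(1-\ve)n$ of them. The number of large entries is thus at least
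\[
2(1-\ve/4)n-(1-\ve)n=(1+\ve/2)n.
\]
It follows that
\[
\mu(x)\le2^{7n}\tau(t/100)^{(1+\ve/2)n}\le\left(C'\tau(t)^{1+\ve/2}\right)^n.
\]

Now fix $t$ so large that, for some rational $\vartheta\in(0,1)$, the two cases give
\begin{equation}
\label{eq:gap}
\BP[Q(X)\ge1]\ge\vartheta^n\qquad\text{and}\qquad\BP[Q(X)>0]\le(\vartheta/8)^n
\end{equation}
respectively. The length $\ell$ is polynomial in $n$. Run the supposed algorithm for $\ell^{O(1)}\vartheta^{-cn}$ steps, and accept if it has returned a value of at least $\vartheta^n/2$. This solves the gap problem, which contradicts Gap-ETH if $c\log_2(1/\vartheta)<c_0$.
\end{proof}

\begin{proof}[Part (iv)]
Take $Q$ from part (iii). If $Q\le0$ everywhere, which can be checked in polynomial time, the formula is unsatisfiable. Otherwise add a factor $X'$ and consider the quartic loss $(X')^2Q(X)$. Since $Q\le C'n$, its tail at level $x'$ has the order $\tau(\sqrt{x'})$. For every $x'\ge C'n$, by \eqref{eq:gap} and \eqref{eq:tau}, this tail is at least $\vartheta^n\tau(\sqrt{x'})$ in the first case and at most $n^{O(1)}(\vartheta/8)^n\tau(\sqrt{x'})$ in the second. Comparing it with the tail of $(X')^2$ solves the NP-hard gap problem for large $n$.
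\end{proof}

\subsection{Proof of Proposition \ref{prop:book}}

\begin{proof}
Let $r$ be the dimension of the span. The form $v^\top Av=-\frac12\sum_uG_u(\beta_u^\top v)^2$ is nonnegative on the orthogonal complement of the span. This complement meets every coordinate subspace of dimension greater than $r$ in a nonzero vector. So no $A_S$ with $|S|>r$ is negative definite.
\end{proof}

\section{Algorithm Complexity}
\label{app:cost}

We charge one unit for an arithmetic operation, a comparison, a square root, a logarithm or an integer part. We also charge one unit for evaluating $f_i$ or $\tau_i$, for a uniform draw, and for a draw of $X_i$ given $\br{X_i}\ge s$. The numbers $a_t$, $c_{ti}$ and $q^B_{ii'}$ are, up to sign, ratios of minors of $(q_{ii'})$, so for rational data they have polynomial bit length.

To build $\Omega(m,J)$ we examine $O((N+1)^{m+2}J^2)$ candidates, at a cost of $O(N^3)$ each. Summing over the values of $m$ and $J$ that the setup tries, and using \eqref{eq:J}, gives the bound $\Gamma_m\log^3(2/\mu(x))$. This also covers an alias table, from which $\omega$ is drawn in constant time. Drawing $Y$, evaluating the likelihood ratio and computing the label require $O(m+1)$ elimination steps of $O(N^2)$ operations each. The cost of a replication is therefore bounded independently of $x$.

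Finally, let the data be rational, of length $\ell$. Diagonalizing $A$ by a rational congruence decides in polynomial time whether $Q$ takes a positive value, that is, whether $\mu(x)>0$. If it does, the same computation gives a rational point of polynomial length at which $Q>0$. Then $Q>0$ on a cube of side $2^{-\ell^{O(1)}}$ around that point, and \eqref{eq:flow} yields $\log(1/\mu(x))\le\ell^{O(1)}$.

\end{document}
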